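# Wiehagen's Thesis and Decisiveness: Characterizations and a Dichotomy for Monotone Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wiehagen's Thesis asserts that learning in the limit can always be organized as a search through an enumeration of programs. Kötzing (2014) formalized the thesis, together with a stronger version in which the enumerated programs compute pairwise different functions. He gave sufficient conditions for both and left open the problem of finding informative necessary ones.

We give exact conditions for total, full information learners of computable functions. Consider any delayable criterion that requires almost all conjectures to be correct, in any programming system. A class is learnable by enumeration iff it is learnable without syntactic U-shapes. It is learnable by semantically 1-1 enumeration iff it has a learner that is strongly decisive on *all* inputs. Strong decisiveness on the class alone does not suffice.

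We also obtain new sufficient conditions. One erases at most a single value from each conjecture, where the earlier construction erases infinite tails, and another preserves the domains of conjectures. We then classify the 32 monotonicity restrictions that forbid certain types of revision of a conjectured value: combined with explanatory learning, exactly 21 satisfy the stronger thesis.

**Keywords and phrases** Inductive Inference, Wiehagen's Thesis, Enumeration Learning, Decisiveness, Monotonicity

## 1 Introduction

In the model of Gold [5], a learner reads the values of an unknown computable function one at a time and keeps proposing programs for it. Reading 0, 1, 2, it may propose the identity. If the next value is 0, it may move on to the remainder modulo 3. The learner *Ex-learns* the function if its proposals settle on one correct program. Other learning criteria arise by changing the mode of convergence or by restricting the intermediate proposals.

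The oldest learning strategy walks through a fixed list of programs and never goes back. Wiehagen [10] conjectured that, with a suitable list and a suitable rule for moving on, this strategy is sufficient for every learning criterion. Kötzing [8] made the conjecture precise and addressed it in two main theorems. The first, [8, Theorem 10], gives learning by enumeration for all *pseudo-semantic* restrictions. The second, [8, Theorem 13], concerns restrictions that tolerate *patching* known data into conjectures and *erasing* parts of conjectures. It provides a conservative learner whose list is *semantically 1-1*, that is, lists no function twice.

Kötzing observed that enumeration implies syntactic decisiveness and that semantically 1-1 enumeration implies strong decisiveness. He reported that he had found no interesting necessary conditions. Later work developed further normal forms. Kötzing and Palenta [9] introduced *delayable* restrictions, under which conjectures may be postponed. Aschenbach, Kötzing and Seidel [1] showed that explanatory learning from informants can be made conservative and strongly decisive. Such decisiveness results compare the conjectures within one run. An enumeration has to put the conjectures of all runs into one order. A related model, in which hypotheses are eliminated, is studied in [6].

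Theorem 5 shows that, for delayable criteria requiring almost all conjectures to be correct, such a common order can always be found. In every programming system, learning by enumeration is then equivalent to syntactically non-U-shaped learning. Learning by semantically 1-1 enumeration is equivalent to learning with a learner that is strongly decisive on all inputs. The criterion need not be pseudo-semantic, and it need not tolerate patching or erasing, because the new learner outputs only programs of the old one.

Theorem 7 extends Kötzing's second theorem in three ways.

- The erasing hypothesis may be replaced by tolerance for deleting *one value* per conjecture.
- For delayable explanatory criteria, both hypotheses may be replaced by tolerance for changes that preserve domains.
- For delayable, pseudo-semantic explanatory criteria that require total conjectures, no tolerance for changes is needed.

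A fourth case is Kötzing's own argument with an amended hypothesis. An amendment is necessary: Theorem 9 shows that [8, Theorem 13] fails under the literal definition of erasing given there. Its applications in [8, Corollary 14] are unaffected.

Theorem 11 shows that our sufficient conditions are also necessary throughout a natural family of criteria. A conjectured value can be revised in five ways, and forbidding some of them yields 32 restrictions. These include monotone learning [7] and pseudo-monotone learning [10], the two cases treated in [8]. With explanatory convergence, the 21 restrictions covered by Theorem 7 allow for semantically 1-1 enumeration, and the other 11 do not. The proof also shows that the words "on all inputs" cannot be dropped from our characterization (Corollary 14).

All results concern total learners with full information, reading the values of a function in their natural order. We do not treat iterative learning. References to statements in [8] are to the proceedings version.

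## 2 Mathematical Preliminaries

We write $\mathcal R$ for the set of total computable functions and $\varphi$ for a standard acceptable programming system. We fix a computable 1-1 function $\mathrm{pad}$ with $\varphi_{\mathrm{pad}(q,k)}=\varphi_q$. A *programming system* is any family $\psi$ such that $(q,x)\mapsto\psi_q(x)$ is partial computable. Convergence is denoted by $\downarrow$. An undefined value counts as different from every number.

A finite sequence $\sigma$ is identified with a function on $\{0,\dots,|\sigma|-1\}$. Thus $\sigma\subseteq f$ means that $f$ extends $\sigma$, and $\subset$ denotes proper inclusion. We write $f[n]$ for $f(0),\dots,f(n-1)$, and $\sigma c^\infty$ for $\sigma$ followed by infinitely many copies of $c$. We fix an effective coding $\#$ of finite sequences such that $\sigma\subset\tau$ implies $\#\sigma<\#\tau$. In particular, $|\tau|\le\#\tau$.

### 2.1 Learning Criteria

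We use the framework of [8]. A *learner* is a total computable map $h$ from finite sequences to programs. Its *conjecture sequence* on $g$ is given by $\mathbf G(h,g)(n)=h(g[n])$. A *restriction* is a set $\delta\subseteq\mathcal R^2$, and juxtaposition of restrictions means intersection.

The learner $h$ *$\delta$-learns* $\mathcal S\subseteq\mathcal R$ iff $(\mathbf G(h,g),g)\in\delta$ for all $g\in\mathcal S$. This learning criterion is called $\mathcal R\mathbf G\delta$. A learner satisfies a restriction *globally* iff it satisfies it on every $g\in\mathcal R$.

The following restrictions on $(p,g)$ are standard.

- **Bc**: $\varphi_{p(n)}=g$ for almost all $n$.
- **Ex**: **Bc** holds and $p$ is eventually constant.
- **Cons** (consistent): $g[n]\subseteq\varphi_{p(n)}$ for all $n$.
- **Conf** (conformal): $\varphi_{p(n)}(x)$ is undefined or equals $g(x)$, for all $x<n$.
- **Conv** (conservative): $p(n)\ne p(n+1)$ implies $g[n+1]\not\subseteq\varphi_{p(n)}$.
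- **SynDec** (syntactically decisive): $i\le j\le k$ and $p(i)=p(k)$ imply $p(j)=p(i)$.
- **SynNU** (syntactically non-U-shaped): the same is required only when $\varphi_{p(i)}=g$.
- **SDec** (strongly decisive): $i\le j\le k$ and $\varphi_{p(i)}=\varphi_{p(k)}$ imply $p(j)=p(i)$.

As in [4], $\mathbf{Ex}^k$ lets the final conjecture differ from $g$ on at most $k$ arguments. In $\mathbf{Ex}^*$ and $\mathbf{Bc}^*$, finitely many differences per conjecture are tolerated.

For $p\in\mathcal R$, let $\mathrm{Sem}(p)$ consist of all $p'\in\mathcal R$ with $\varphi_{p'(n)}=\varphi_{p(n)}$ for all $n$. Let $\mathrm{Mc}(p)$ consist of all $p'\in\mathcal R$ such that $p(n)=p(n+1)$ always implies $p'(n)=p'(n+1)$.

▶ **Definition 1.** Each of the following properties of $\delta$ requires $(p',g)\in\delta$ whenever $(p,g)\in\delta$ and $p'$ is as described.

- *Pseudo-semantic* [8]: $p'\in\mathrm{Sem}(p)\cap\mathrm{Mc}(p)$.
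- *Renaming-invariant*: $p'\in\mathrm{Sem}(p)$, and $p(i)=p(j)\Leftrightarrow p'(i)=p'(j)$ for all $i,j$.
- *Delayable* (adapted from [9]): $p'=p\circ r$ for a non-decreasing, unbounded $r\in\mathcal R$ with $r(n)\le n$ for all $n$.
- *Allows for monotone patching* [8]: $p'\in\mathrm{Mc}(p)$, and there are sets $A_0\subseteq A_1\subseteq\cdots$ such that $\varphi_{p'(n)}$ agrees with $g$ on $A_n$ and with $\varphi_{p(n)}$ elsewhere.

Pseudo-semantic restrictions are renaming-invariant. So are **SynDec** and **SynNU**. All restrictions listed above except **Cons** and **Conf** are delayable.

## 3 Characterizing Learning by Enumeration

We first recall the two forms of the thesis from [8].

▶ **Definition 2.** A learner $h$ *learns by enumeration* iff there is a computable list $e(0),e(1),\dots$ of distinct programs such that, for every $g\in\mathcal R$, we have $\mathbf G(h,g)=e\circ r$ for some non-decreasing $r$. The enumeration is *semantically 1-1* iff the listed programs compute pairwise different functions. A criterion *allows for* one of these forms of learning iff every class learnable under it is learnable under it in that form.

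We admit finite lists. In $\varphi$ this makes no difference, since a finite list can be continued by programs for constant functions not yet listed.

Our constructions attach each conjecture to a finite sequence that it extends. A *schedule* is a map $t$ from finite sequences to $\mathbb N\cup\{\infty\}$ such that $t(\emptyset)=0$, always $t(\tau)\ge|\tau|$, and the relation $t(\tau)\le n$ is decidable. We call $\tau$ an *anchor* iff $t(\tau)<\infty$. We let $\mathrm{anc}(\sigma)$ be the longest $\tau\subseteq\sigma$ with $t(\tau)\le|\sigma|$.

▶ **Lemma 3.** *Fix a programming system $\psi$ and a schedule. Let $z$ be partial computable and defined on all anchors, with $\tau\subseteq\psi_{z(\tau)}$ for each anchor $\tau$. Let $H=z\circ\mathrm{anc}$.*

1. *If $z(\sigma)\neq z(\tau)$ for all anchors $\sigma\subset\tau$, then $H$ learns by enumeration.*
2. *If $\psi_{z(\sigma)}\neq\psi_{z(\tau)}$ for all anchors $\sigma\subset\tau$, then $H$ learns by semantically 1-1 enumeration.*
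3. *If $\tau\not\subseteq\psi_{z(\sigma)}$ for all anchors $\sigma\subset\tau$, then $H$ learns by semantically 1-1 enumeration and is globally conservative.*

**Proof.** Give each anchor $\tau$ the weight $\#\tau+t(\tau)$. There are finitely many anchors of each weight, and they can be computed from the weight. List the anchors by increasing weight, breaking ties by code, and apply $z$ to this list.

Incomparable anchors receive programs for different functions, since each function extends its anchor. The hypotheses take care of comparable anchors. So the list is 1-1 in case 1 and semantically 1-1 in cases 2 and 3.

Suppose that $\sigma=\mathrm{anc}(g[n])$ differs from $\tau=\mathrm{anc}(g[n+1])$. Then $\sigma\subset\tau$. Also $t(\tau)>n$, since otherwise $|\tau|\le n$ and $\tau$ would have been available at time $n$. As $t(\sigma)\le n$, the weight increases, so $H$ only moves forward in the list. In case 3, the abandoned conjecture does not extend $\tau\subseteq g[n+1]$, which gives conservativeness. ◀

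Given a learner $h$, let $M$ be the decidable set consisting of $\emptyset$ and all nonempty sequences on whose last entry $h$ changes its conjecture. Let $\hat\sigma$ be the longest prefix of $\sigma$ in $M$. Call $\tau$ *new* iff $h(\tau)\neq h(\rho)$ for all $\rho\subset\tau$. New sequences belong to $M$.

The *verification schedule* of $h$ is defined as follows. For new $\tau$, let $t(\tau)$ be the least $n\ge|\tau|$ such that $\tau\subseteq\psi_{h(\tau)}$ is verified within $n$ steps. If there is no such $n$, or if $\tau$ is not new, let $t(\tau)=\infty$.

In the next lemma and in items 2 to 4 of the theorem, all notions refer to the programming system $\psi$. We indicate this by writing $\mathbf{Bc}_\psi$.

▶ **Lemma 4.** *Let $\delta\subseteq\mathbf{Bc}_\psi$ be delayable, and suppose that $h$ $\delta\mathbf{SynNU}$-learns $g$. Under the verification schedule of $h$, the learner $h\circ\mathrm{anc}$ $\delta$-learns $g$. If $g$ extends only finitely many anchors, then $h$ makes no mind change on $g$ after the longest of them.*

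**Proof.** Suppose that $\tau\in M$ and $\tau\subseteq g=\psi_{h(\tau)}$. By **SynNU**, $\tau$ is new, and so it is an anchor. If $g$ has finitely many prefixes in $M$, this applies to the longest one. If it has infinitely many, this applies to almost all of them. The second claim follows.

Let $p=\mathbf G(h,g)$. Let $r(n)$ be the largest $m\le n$ such that $p$ is constant from time $|\mathrm{anc}(g[n])|$ to time $m$. Then $r$ is computable and $\mathbf G(h\circ\mathrm{anc},g)=p\circ r$.

While the anchor stays the same, $r$ does not decrease. If the anchor changes to $\tau$ at time $n+1$, then $r(n)<|\tau|\le r(n+1)$, because $\tau\in M$. Finally, either the anchors on $g$ become arbitrarily long, or the second claim gives $r(n)=n$ for almost all $n$. Thus $r$ is unbounded, and delayability applies. ◀

We can now give the characterizations. Item 1 is a small extension of Kötzing's padding argument. The other items use no padding.

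▶ **Theorem 5.** *Let $\mathcal S\subseteq\mathcal R$.*

1. *If $\delta$ is renaming-invariant, then $\mathcal S$ is $\delta$-learnable by enumeration iff it is $\delta\mathbf{SynDec}$-learnable.*

*Now let $\psi$ be any programming system, and let $\delta\subseteq\mathbf{Bc}_\psi$ be delayable.*

2. *$\mathcal S$ is $\delta$-learnable by enumeration iff it is $\delta\mathbf{SynNU}$-learnable.*
3. *$\mathcal S$ is $\delta$-learnable by semantically 1-1 enumeration iff it has a globally strongly decisive $\delta$-learner.*
4. *If $\mathcal S$ has a globally conservative $\delta$-learner, then it has one that also learns by semantically 1-1 enumeration.*

**Proof.** A learner moving forward through a 1-1 list is globally syntactically decisive. If the list is semantically 1-1, the learner is globally strongly decisive. This gives necessity in items 1 to 3.

For sufficiency in item 1, let $h$ be the given learner and put
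$$H(\sigma)=\mathrm{pad}(h(\hat\sigma),\#\hat\sigma).\tag{1}$$
Listing $M$ in order of codes shows that $H$ learns by enumeration. On $g\in\mathcal S$, syntactic decisiveness means that $h$ makes the same conjecture at two times iff it makes no mind change between them. This is exactly when $H$ makes the same conjecture at these times. Renaming-invariance now shows that $H$ $\delta$-learns $\mathcal S$.

In items 2 to 4, the given learner $h$ satisfies **SynNU** on $\mathcal S$. By Lemma 4, $h\circ\mathrm{anc}$ $\delta$-learns $\mathcal S$ under the verification schedule. Let $\sigma\subset\tau$ be anchors. Then $h(\sigma)\ne h(\tau)$, as $\tau$ is new. In item 3, global strong decisiveness gives $\psi_{h(\sigma)}\ne\psi_{h(\tau)}$. In item 4, global conservativeness gives $\tau\not\subseteq\psi_{h(\sigma)}$. The three parts of Lemma 3, with $z=h$, finish the proof. ◀

If $\delta$ is pseudo-semantic, then (1) preserves $\delta$-learning for *every* $h$. This is [8, Theorem 10], and it lets us assume that learners for such $\delta$ are globally syntactically decisive.

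▶ **Remark.** Item 3 fails if "delayable" is replaced by "pseudo-semantic". Let $\delta$ require **Ex**, and require that the conjectures at times 1 and 2 compute $2^\infty,3^\infty$ on the target $0^\infty$, but $3^\infty,2^\infty$ on the target $1^\infty$. The two targets have a globally strongly decisive $\delta$-learner. No semantically 1-1 list accommodates both orders.

## 4 The Power of Semantically 1-1 Enumeration

We next look for restrictions under which every learner can be brought into the form of Lemma 3(3). The idea of damaging a conjecture that predicts a mind change goes back to [10, 3, 8] and is called *poisoning* in [9]. We consider three kinds of damage.

▶ **Definition 6.** We say that $\delta$ *allows for* one of the following operations iff $(p',g)\in\delta$ whenever $(p,g)\in\delta$ and $p'\in\mathrm{Mc}(p)$ is as described.

- *Puncturing.* Each $\varphi_{p'(n)}$ is $\varphi_{p(n)}$ with at most one argument removed from its domain. Nothing is removed if $p$ is constant from time $n$ on and $\varphi_{p(n)}\subseteq g$.
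- *Overwriting.* Each $\varphi_{p'(n)}$ has the same domain as $\varphi_{p(n)}$, and the two functions are equal for almost all $n$.
- *Cutting.* Each $\varphi_{p'(n)}$ is the restriction of $\varphi_{p(n)}$ to the arguments below some $c_n\le\infty$, subject to two conditions.
  - (a) If $k\le n$ and $g[k]\subseteq\varphi_{p(n)}$, then $k\le c_n$.
  - (b) If $n<m$ and $c_n>c_m$, then there is $x$ with $\varphi_{p(n)}(x){\downarrow}\ne g(x)=\varphi_{p(m)}(x)$.

Cutting describes the erasing carried out in the proof of [8, Theorem 13], and case 4 below is essentially that proof. We include it because we need it with this hypothesis.

▶ **Theorem 7.** *In each of the following cases, every $\delta$-learnable class is $\delta$-learnable by semantically 1-1 enumeration with a globally conservative learner.*

1. *$\delta$ allows for puncturing, and it either allows for monotone patching or is a delayable subset of $\mathbf{Bc}$.*
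2. *$\delta$ is a delayable subset of $\mathbf{Ex}$ and allows for overwriting.*
3. *$\delta$ is a delayable, pseudo-semantic subset of $\mathbf{Ex}$ and requires all conjectures to compute total functions.*
4. *$\delta$ allows for monotone patching and for cutting.*

**Proof.** Let $h$ $\delta$-learn $\mathcal S$. In all four cases $\delta$ is pseudo-semantic, so we assume that $h$ is globally syntactically decisive.

*Case 1.* We first choose a schedule and a program $y(\tau)$ for each anchor $\tau$.

If $\delta$ allows for monotone patching, put $t(\tau)=|\tau|$ for $\tau\in M$ and $t(\tau)=\infty$ otherwise. Let $y$ be 1-1 and computable, with $y(\tau)$ a program that agrees with $\tau$ below $|\tau|$ and with $\varphi_{h(\tau)}$ elsewhere. If instead $\delta$ is a delayable subset of **Bc**, take the verification schedule and $y=h$.

By patching or by Lemma 4, $y\circ\mathrm{anc}$ $\delta$-learns $\mathcal S$. It changes its conjecture exactly when the anchor changes. Each anchor $\tau$ lies in $M$ and is extended by $f_\tau=\varphi_{y(\tau)}$.

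For an anchor $\tau$, build a function $u_\tau$ as follows. Start with $\tau$ and enumerate the rest of the graph of $f_\tau$ without repetitions. Add each pair to $u_\tau$, unless $u_\tau$ would then contain a member of $M$ properly extending $\tau$. In that event, discard the pair. This test is decidable.

At most one pair is discarded. Indeed, when the first pair is discarded, say at argument $x$, the function $u_\tau$ is already defined on all arguments below $x$. It stays undefined at $x$. Hence no later addition changes the set of sequences contained in $u_\tau$.

Let $z(\tau)$ be a program for $u_\tau$, obtained by s-m-n. Lemma 3(3) applies to $H=z\circ\mathrm{anc}$.

Let $g\in\mathcal S$, and suppose that $y\circ\mathrm{anc}$ converges on $g$, with last anchor $\tau$ and $f_\tau\subseteq g$. No longer prefix of $g$ lies in $M$, by the choice of schedule or by Lemma 4. So nothing is discarded from $f_\tau$. Therefore, on every $g\in\mathcal S$, the conjecture sequence of $H$ arises from that of $y\circ\mathrm{anc}$ by puncturing.

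*Case 2.* We construct the anchors and the functions $u_\tau$ together, in stages. The schedule assigns to each anchor the stage at which it is declared. At stage 0, declare $\emptyset$ an anchor and set $u_\emptyset=\emptyset$. Stage $s>0$ has two parts.

First, go through all $\tau$ with $\#\tau\le s$. Declare $\tau$ an anchor, and set $u_\tau=\tau$, if the following hold at that moment.

- No anchor $\rho$ satisfies $\hat\rho=\hat\tau$.
- The inclusion $\tau\subseteq\varphi_{h(\tau)}$ is verified within $s$ steps.
- We have $\tau\not\subseteq u_\rho$ for every anchor $\rho\subset\tau$.

Second, go through all anchors $\tau$ and all $x\le s$ outside the domain of $u_\tau$ for which $\varphi_{h(\tau)}(x)$ converges within $s$ steps. Copy this value into $u_\tau$, unless $u_\tau$ would then contain an anchor properly extending $\tau$. In that event, let $u_\tau(x)$ be a number occurring in none of the finitely many present anchors.

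Both parts preserve the invariant that $\tau\not\subseteq u_\rho$ for all anchors $\rho\subset\tau$. So it holds in the limit. With $z(\tau)$ a program for $u_\tau$, Lemma 3(3) applies to $H=z\circ\mathrm{anc}$. Moreover, $u_\tau$ has the same domain as $\varphi_{h(\tau)}$.

Let $g\in\mathcal S$, and let $\sigma$ be its longest prefix in $M$. By the first condition on anchors, $g$ extends only finitely many of them. We claim that $u_\rho=g$ for one of these.

Suppose first that some anchor $\rho$ has $\hat\rho=\sigma$. Then $\rho\subseteq\varphi_{h(\rho)}=g$. The first failure to copy a value into $u_\rho$ would exhibit an anchor $\tau$ with $\rho\subset\tau\subseteq g$. Then $\hat\tau=\sigma=\hat\rho$, which is impossible. So $u_\rho=g$.

Suppose next that there is no such anchor and that the claim fails. For sufficiently large $n$, the sequence $\tau=g[n]$ satisfies $\hat\tau=\sigma$ and is contained in no $u_\rho$ with $\rho\subseteq g$. It then meets all three conditions at some stage and is declared an anchor, a contradiction.

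By the invariant, the anchor given by the claim is the longest one on $g$. Thus $p'=\mathbf G(H,g)$ converges to a program for $g$, as does $p=\mathbf G(h,g)$. Choose $N$ such that both are constant from time $N$ on. Put $r(n)=|\mathrm{anc}(g[n])|$ for $n\le N$ and $r(n)=n$ for $n>N$. By delayability, $(p\circ r,g)\in\delta$.

Distinct anchors on $g$ carry distinct conjectures of $h$, since $h$ is syntactically decisive. Hence $p'\in\mathrm{Mc}(p\circ r)$, and $p'$ arises from $p\circ r$ by overwriting.

*Case 3.* We use the familiar device of keeping a total conjecture until it is refuted. Let $h'(\emptyset)=h(\emptyset)$. On a nonempty $\sigma$, let $h'$ keep its previous conjecture, unless that program is seen within $|\sigma|$ steps to give an output contradicting $\sigma$. In that event, let $h'(\sigma)=h(\sigma)$. This learner is globally conservative.

On $g\in\mathcal S$, every incorrect conjecture is eventually refuted. So $p'=\mathbf G(h',g)$ converges to a program for $g$. Choose $N$ such that $p'$ and $p=\mathbf G(h,g)$ are constant from time $N$ on. For $n\le N$, let $r(n)$ be the last time $\le n$ at which $h'$ copied from $h$. For $n>N$, let $r(n)=n$. Then $p'\in\mathrm{Sem}(p\circ r)\cap\mathrm{Mc}(p\circ r)$, so $(p',g)\in\delta$. Now apply Theorem 5(4).

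*Case 4.* Take the schedule and the patched functions $f_\tau$ from Case 1. Let $u_\tau$ be the longest initial segment of $f_\tau$, finite or infinite, that contains no member of $M$ properly extending $\tau$. Its length is at least $|\tau|$, and it is partial computable uniformly in $\tau$. Lemma 3(3) again applies to the resulting learner $H$.

Let $g\in\mathcal S$, and let $c_n$ be the length of $u_\sigma$ for $\sigma=\mathrm{anc}(g[n])$. Condition (a) of cutting holds because no prefix of $g[n]$ longer than $\sigma$ lies in $M$. For (b), let $n<m$ with $c_n>c_m$, and let $\tau=\mathrm{anc}(g[m])$. Then $\sigma\subset\tau$. The function $u_\sigma$ is defined below $|\tau|$ but does not extend $\tau$. So $f_\sigma$ gives a wrong value below $|\tau|$, where $f_\tau$ is correct. Thus $H$ $\delta$-learns $g$. ◀

Case 4 covers **Ex** together with any of **Cons**, **Conf** and monotonicity (growing graphs), as in [8]. The other cases yield, for example, the following.

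▶ **Corollary 8.** *The conclusion of Theorem 7 holds for each of these restrictions.*

1. *$\mathbf{Ex}^k$, $\mathbf{Ex}^*$, $\mathbf{Bc}^*$, and $\mathbf{Ex}^*$ with any fixed bound on mind changes.*
2. *$\mathbf{Ex}$ with all conjectures having cofinite domain.*
3. *$\mathbf{Ex}$ with each conjecture's domain containing the previous one.*
4. *$\mathbf{Ex}$ with all conjectures computing members of a fixed class $\mathcal C\subseteq\mathcal R$.*

**Proof.** Items 3 and 4 follow from cases 2 and 3 of Theorem 7. The remaining restrictions satisfy the hypothesis of case 1, except for $\mathbf{Ex}^k$.

An $\mathbf{Ex}^k$-learner can patch each wrong output of its current program as soon as it discovers it (cf. [4]). It still converges, and its final conjecture is a subfunction of the target. With this additional requirement, $\mathbf{Ex}^k$ allows for monotone patching and puncturing. ◀

We now explain why cutting differs from erasing in [8, Definition 11]. That definition permits passing from $p$ to $p'\in\mathrm{Mc}(p)$ only if no argument below $n$ is erased at time $n$. However, a learner may keep an incorrect conjecture until the data have passed the point at which it was cut. Condition (a) accounts for this possibility. The next theorem shows that the distinction matters.

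▶ **Theorem 9.** *Let $\delta$ be $\mathbf{Ex}^1$ with at most two mind changes. Then $\delta$ allows for monotone patching and almost-monotone erasing as defined in [8], but $\mathcal R\mathbf G\delta$ does not allow for learning by semantically 1-1 enumeration.*

**Proof.** Neither operation adds mind changes, and patching adds no errors. Erasing leaves the final conjecture unchanged, since $p'$ is eventually constant and nothing below $n$ is erased at time $n$.

For numbers $d,c$, let $L=\varphi_d$, read as a map on sequences, and define a sequence $f=f_{d,c}$ as follows. Start with $d,c,c$, and append zeros until $L$ has made a mind change on $f$. Let $n=|f|$ and $q_1=L(f)$. Search for $v\in\{2,3\}$ and $m\ge n+2$ such that $q_2=L((fv^\infty)[m])\ne q_1$. If they are found, extend $f$ by $v^\infty$.

Let $h$ output a fixed program until it has seen three values, and then a program for $f_{g(0),g(1)}$. From position 3 on, it watches for two events: the first nonzero entry is immediately repeated, or an entry from $\{4,5\}$ occurs. At the first such event, it switches for good to the data seen, continued by their last entry. Let $\mathcal S$ consist of all functions that $h$ $\delta$-learns.

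Suppose that a globally strongly decisive learner $L=\varphi_d$ $\delta$-learns $\mathcal S$. Choose $c$ different from $\varphi_{L(\emptyset)}(1)$ and $\varphi_{L(\emptyset)}(2)$. The number $n$ exists, since otherwise $L$ fails on $f=dcc0^\infty\in\mathcal S$. The search succeeds, since $f[n]2^\infty$ and $f[n]3^\infty$ both lie in $\mathcal S$. So $f$ is total, and $L$ has used both mind changes on $f[m]$.

Every function obtained by altering $f$ at one argument $\ge m$ lies in $\mathcal S$. It follows that $\varphi_{q_2}=f$, for otherwise such an alteration could give $q_2$ a second error. By strong decisiveness, $\varphi_{q_1}(x)\ne f(x)$ for some $x$.

Choose $x'\in\{n,n+1\}\setminus\{x\}$. Obtain $g$ by changing $f(x')$ to a value in $\{6,7\}$ other than $\varphi_{q_1}(x')$. On $g$, the learner $h$ keeps $f$, so $g\in\mathcal S$. As $q_1$ makes two errors on $g$, the learner $L$ has used both mind changes on $g[k]$ for some $k\ge n+2$. It cannot learn both $g[k]4^\infty$ and $g[k]5^\infty$, although both lie in $\mathcal S$. ◀

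## 5 The Limits of Semantically 1-1 Enumeration

In this section we determine which forms of monotonicity are compatible with semantically 1-1 enumeration.

▶ **Definition 10.** A *revision* in $(p,g)$ is given by times $n<m$ and an argument $x$ such that $\varphi_{p(n)}(x){\downarrow}\ne\varphi_{p(m)}(x)$. Classify each of these two values as correct (C), defined but wrong (W), or undefined (U), with respect to $g(x)$. The *type* of the revision is then one of
$$\mathrm{CU},\quad\mathrm{WU},\quad\mathrm{CW},\quad\mathrm{WW},\quad\mathrm{WC}.$$
For a set $F$ of types, $\mathbf{Mon}_F$ forbids all revisions with type in $F$.

Monotone learning forbids all five types, and pseudo-monotone learning forbids CU and CW. Every $\mathbf{Mon}_F\mathbf{Ex}$ is delayable and pseudo-semantic.

▶ **Theorem 11.** *The criterion $\mathcal R\mathbf G\mathbf{Mon}_F\mathbf{Ex}$ allows for learning by semantically 1-1 enumeration iff*
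$$\mathrm{WC}\in F,\qquad\text{or}\qquad F\subseteq\{\mathrm{CW},\mathrm{WW}\},\qquad\text{or}\qquad F=\{\mathrm{CU},\mathrm{WU}\}.$$
*In these 21 cases the learner can also be made globally conservative.*

**Proof.** Suppose that $\mathrm{WC}\in F$. No conjecture may give a wrong value, as the final conjecture would correct it. So the restriction says that **Ex** holds, that all conjectures are subfunctions of the target and, if $\mathrm{CU}\in F$, that they grow. It allows for monotone patching. It also allows for cutting, since (a) protects the final conjecture and (b) makes the $c_n$ non-decreasing.

If $F\subseteq\{\mathrm{CW},\mathrm{WW}\}$, the restriction allows for puncturing. If $F=\{\mathrm{CU},\mathrm{WU}\}$, it says that **Ex** holds and domains grow, so it allows for overwriting. Theorem 7 applies in all these cases.

The remaining eleven sets $F$ are handled by Lemmas 12 and 13 below, because a learner using a semantically 1-1 enumeration is globally strongly decisive. ◀

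The two lemmas share the following setup, which uses the classical method of forcing mind changes [2, 4].

**Rounds and witnesses.** For each $d$, let $L=\varphi_d$. Uniformly in $d$, we build a growing sequence $f$. Its first entry is $d$ and its other entries lie in $\{0,2\}$. Its limit, finite or infinite, is a partial computable function $f_d$. A superscript $i$, as in $f^i$, means that the value at $i$ is set to 1.

If $L$ is total, we choose at most one *witness*, a computable function beginning with $d$. The choice need not be effective. If $L$ is globally strongly decisive, there will be a witness that $L$ does not $\mathbf{Mon}_F\mathbf{Ex}$-learn. The class $\mathcal S$ consists of all witnesses.

The construction proceeds in *rounds*, starting with $f=(d)$. At the start of a round, set $i=|f|$ and $q_0=L(f)$. Entries are appended to $f$ one at a time. Whenever an appended entry results in $L(f)\ne q_0$, the round is aborted and the next one begins.

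If there are infinitely many rounds, then $L$ diverges on the total function $f_d$, and this is the witness. Otherwise the witness is determined by the last round. All outcomes described below as lasting forever refer to that round.

**Opening a round.** Append zeros to $f$ until there is $n$ with $i<n<|f|$ such that
$$q_1=L(f^i[n])\quad\text{satisfies}\quad f^i[n+1]\subseteq\varphi_{q_1},$$
verified within $|f|$ steps. If this lasts forever, then $f_d^i$ is total and $L$ does not **Ex**-learn it. It is then the witness.

**Confirming an argument.** Later steps specify a *plan*, which is an infinite continuation of $f$. To *confirm* $y$, extend $f$ according to the plan until $y<|f|$ and $\varphi_{q_0}(y)=f(y)$ is verified within $|f|$ steps. If this lasts forever, then $L$ converges on the total function $f_d$ to the incorrect program $q_0$. The witness is then $f_d$.

▶ **Lemma 12.** *Suppose that $\mathrm{WC}\notin F$ and that $F$ meets both $\{\mathrm{CU},\mathrm{WU}\}$ and $\{\mathrm{CW},\mathrm{WW}\}$. Then some $\mathbf{Mon}_F\mathbf{SDec}\,\mathbf{Ex}$-learnable class has no globally strongly decisive $\mathbf{Mon}_F\mathbf{Ex}$-learner.*

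**Proof.** After the opening, let $j=|f|$ and $g^*=f^i\,2\,0^\infty$. Leaving $f$ unchanged, search for one of two events.

- (A) $\varphi_{q_1}(j)=2$. In this event, redefine $g^*=f^i0^\infty$, and set $m=n$ and $q_2=q_1$.
- (B) For some $m>j$, the program $q_2=L(g^*[m])$ differs from $q_1$ and satisfies $g^*[m]\subseteq\varphi_{q_2}$.

If neither occurs, then $L$ does not **Ex**-learn $g^*$, which is the witness.

Otherwise, adopt the plan $f(x)=g^*(x)$ for $x\ge j$. Thus $f^i\subseteq g^*$ for the rest of the round. For $y=n,n+1,\dots$ in turn, confirm $y$ and then, leaving $f$ unchanged, wait until
$$\varphi_{q_1}(y)=\varphi_{q_2}(y)=g^*(y).$$

Suppose that every $y$ is passed. Passing $y=j$ rules out (A). So $q_1$ and $q_2$ are distinct programs for $g^*$, both output on $g^*$. Then $L$ is not globally strongly decisive, and we choose no witness.

Suppose instead that the wait at $y$ lasts forever. For some $k\in\{n,m\}$, the program $q=L(g^*[k])$ satisfies
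$$\varphi_q(y)\ne g^*(y)=\varphi_{q_0}(y).$$
As $g^*[k]\subseteq\varphi_q$, we have $y\ge k>i$. So on every function $g=g^*[y]\,w\,3^\infty$, the learner $L$ outputs first $q_0$ and later $q$, making a revision at $y$.

Consider two choices of $w$: the value $g^*(y)$, and a value $\ge4$ different from $\varphi_q(y)$. If $\varphi_q(y)$ is undefined, they give the types CU and WU. Otherwise they give CW and WW. One choice therefore gives a type in $F$, and the corresponding $g$ is the witness.

It remains to learn $\mathcal S$. Let $h(\emptyset)$ compute the empty function. On $\sigma$ with $\sigma(0)=d$, the learner $h$ inspects the positions $\ge1$ and uses the first applicable rule.

1. If no 1 occurs, conjecture $f_d$.
2. If a 3 occurs, first at position $l$, conjecture $\sigma[l]3^\infty$.
3. If a 2 occurs after the first 1, first at position $j$, conjecture $\sigma[j+1]0^\infty$.
4. Otherwise conjecture $f_d^i$, where $i$ is the position of the first 1.

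Each program depends only on the description given in its rule.

After the empty function, the conjectures on the witness $f_d$ consist of $f_d$ alone. On the witness $f_d^i$, they are $f_d,f_d^i$. For the other witnesses, $f_d$ is finite and $f_d^i\subseteq g^*$. On $g^*$, the conjectures are $f_d,f_d^i,g^*$. On $g$, they are $f_d$, $f_d^i$, possibly $g^*$, and $g$.

In each case the conjectured functions are pairwise different and the last is correct. Every revision either corrects the value at $i$ or leads to the final conjecture, so it has type WC. ◀

If only CU or only WU is forbidden, a learner may try to protect itself by overwriting, as in Theorem 7. To defeat this, we add a side branch on which it must later withdraw the overwritten value.

▶ **Lemma 13.** *Let $F=\{\mathrm{CU}\}$ or $F=\{\mathrm{WU}\}$. Then some $\mathbf{Mon}_F\mathbf{Ex}$-learnable class has no globally strongly decisive $\mathbf{Mon}_F\mathbf{Ex}$-learner.*

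**Proof.** After the opening, start a second growing sequence $b=f^i[n]\,5$. Its limit $b_{d,i}$ is partial computable uniformly in $d$ and $i$. Note that $i$ determines the round.

To *force* an argument $y\ge n$, confirm $y$ and then, leaving $f$ unchanged, wait for $\varphi_{q_1}(y)$ to converge. If this wait lasts forever, the witness is $f^i[n]c^\infty$, where $c=f(y)$ for $F=\{\mathrm{CU}\}$ and $c=3$ for $F=\{\mathrm{WU}\}$. On this witness, passing from $q_0$ to $q_1$ is a forbidden revision at $y$.

The rest of the round repeats the following five steps.

1. Let $l=|b|$. With the plan of appending zeros, force each $y$ with $n\le y<l$. Now $\varphi_{q_1}[l]$ is defined and $|f|\ge l$.

2. Let $j=|f|$ and
$$g^*=\varphi_{q_1}[l]\;f(l)\cdots f(j-1)\;2\;0^\infty.$$
Leaving $f$ unchanged, search for one of two events: (A) $\varphi_{q_1}(j)=2$, or (B) $L(g^*[m])\ne q_1$ for some $m>n$. If neither occurs, then $L$ converges on $g^*$ to an incorrect program, and $g^*$ is the witness. Otherwise, plan to continue $f$ by $0^\infty$ in event (A) and by $2\,0^\infty$ in event (B).

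3. Force $y=l,l+1,\dots$ until some $y$ satisfies $\varphi_{q_1}(y)\ne f(y)$. If every $y$ is passed without a difference, then the event was (B) and $\varphi_{q_1}=g^*$. The witness is then $g^*$. On it, $L$ abandons a correct conjecture, so $L$ cannot both **Ex**-learn it and be strongly decisive.

4. Let $q=L(b)$. Leaving $f$ and $b$ unchanged, wait for $\varphi_q(y)$ to converge. If this lasts forever, the witness is the following extension $g$ of $b$.
   - For $F=\{\mathrm{CU}\}$, put $g(y)=\varphi_{q_1}(y)$, and $g(x)=3$ for all other $x\ge l$.
   - For $F=\{\mathrm{WU}\}$, put $g(x)=f(x)$ for $l\le x<|f|$, and $g(x)=3$ for $x\ge|f|$.

   On $g$, the learner $L$ outputs $q_1$ at time $n$ and $q$ at time $l>n$. This is a forbidden revision at $y$.

5. Choose $c\in\{5,6\}$ different from $\varphi_q(y)$, and append copies of $c$ to $b$ until $L(b)\ne q$. If this lasts forever, then $L$ converges on $b_{d,i}$ to an incorrect program, and $b_{d,i}$ is the witness. Otherwise return to step 1.

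If the five steps are completed infinitely often, then $L$ diverges on the total function $b_{d,i}$, which is the witness. This exhausts the outcomes.

We define a learner $h$ for $\mathcal S$. It starts with the empty function. After reading $d$, it conjectures $f_d$ until a first 1 appears at a position $i\ge1$. It then conjectures $f_d^i$ until, on input $\sigma$, a simulation of the construction for $|\sigma|$ steps shows that the round with parameter $i$ has completed its opening with $n<|\sigma|$.

From then on, $h$ conjectures $b_{d,i}$ as long as all entries of $\sigma$ from position $n$ on lie in $\{5,6\}$. Once this fails, it conjectures $\sigma$ continued by its last entry, using one canonical program for each eventually constant function.

This learner **Ex**-learns the witnesses $f_d$, $f_d^i$ and $b_{d,i}$ directly. Every other witness is eventually constant, with final value outside $\{5,6\}$, and comes from a round whose opening was completed. So it is learned by the last rule.

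We check that $h$ makes no forbidden revision. Whenever $f_d^i$ is conjectured on a witness, it has the same domain as $f_d$. Hence a value can become undefined only when $h$ conjectures a finite $b_{d,i}$. This does not happen on $f^i[n]c^\infty$, as $c\notin\{5,6\}$ there. It does not happen on $g^*$, as $g^*(n)=\varphi_{q_1}(n)=0$.

Only the witness $g$ of step 4 remains. The values that can be lost on it are the $f(x)$ with $l\le x<|f|$. By the definition of $g$, all of these are wrong if $F=\{\mathrm{CU}\}$, and all are correct if $F=\{\mathrm{WU}\}$. ◀

The class of Lemma 12 is itself learnable strongly decisively. This shows that the global condition in Theorem 5(3) cannot be relaxed to a condition on the target class.

▶ **Corollary 14.** *Let $\delta$ be pseudo-monotone, strongly decisive $\mathbf{Ex}$-learning. Then $\delta$ is delayable and pseudo-semantic, and every $\delta$-learner is strongly decisive on the functions it learns. Nevertheless, $\mathcal R\mathbf G\delta$ does not allow for learning by semantically 1-1 enumeration.*

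**Proof.** Both closure properties hold for each of the three restrictions and are preserved by intersection. For the last claim, apply Lemma 12 with $F=\{\mathrm{CU},\mathrm{CW}\}$. ◀
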